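\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{On Global Optimality of Linear Zero-Delay Source-Channel Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when linear mappings are globally optimal for zero-delay transmission over an additive noise channel, under a power constraint and mean square error. Akyol, Viswanatha, Rose and Ramstad proposed a matching condition on the characteristic functions as the answer. That condition is necessary, but we show that it is not sufficient, and we obtain exact criteria in two settings. In the first, the noise density is a nonincreasing log-concave function of the squared norm, and the source is either scalar, symmetric and log-concave, or a vector of the same dimension and class as the noise. We prove that matching is then necessary and sufficient, however far the pair is from Gaussian. This settles the scalar problem for uniform noise, for every source and power level. For generalized Gaussian noise and its matched source at an integer signal-to-noise ratio, linear mappings are optimal if and only if the shape parameter is at least two. In the second setting, the scalar source and noise are normalized sums of $n$ independent copies of fixed variables, whose densities are log-concave or have bounded variation and bounded support. Linear mappings are exactly optimal for all large $n$ if and only if the pair is matched, is symmetric, and satisfies one explicit inequality between moment generating functions. Otherwise they are strictly suboptimal for all large $n$.
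\end{abstract}

\begin{IEEEkeywords}
Joint source-channel coding, uncoded transmission, linearity conditions, log-concavity, large deviations.
\end{IEEEkeywords}

\section{Introduction}

When a Gaussian sample is sent over a Gaussian channel, scaling at the transmitter and at the receiver cannot be improved upon by any code \cite{goblick}. The usual proof compares this scheme with Shannon's bound, and the systems for which such a comparison succeeds were characterized by Gastpar, Rimoldi and Vetterli \cite{grv}. With additive noise, a power constraint and mean square error (MSE), linear mappings fall short of that bound once the source or the noise is non-Gaussian. They may still be the best zero-delay mappings, but a different converse is needed to prove it.

The closest earlier work is that of Akyol, Viswanatha, Rose and Ramstad \cite{avrr}, which builds on conditions for linearity of optimal estimation \cite{avr}. For a source $X$, noise $Z$ and power $P_T$, their Theorem~5 states that the optimal mappings are linear if and only if the characteristic functions satisfy
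\begin{equation}
F_X(\alpha\omega)=F_Z^{\gamma}(\omega),\qquad \alpha=\sqrt{P_T/\sigma_X^2},\qquad \gamma=P_T/\sigma_Z^2 .
\label{avrr}
\end{equation}
Here $\gamma$ is the channel signal-to-noise ratio (CSNR). The theorem was later applied to jamming games \cite{arb}. Condition (\ref{avrr}) is necessary, and it makes each linear mapping a best response to the other. Its sufficiency is deduced in \cite{avrr} from a convexity claim. The proof of that claim replaces the MSE by a Wasserstein distance, although the encoder cannot freely choose the coupling of source and reconstruction. In fact sufficiency fails: by Corollary~\ref{cor:gg} below, linear mappings are suboptimal for a Laplace source and Laplace noise at $\gamma=1$. We know of no other published argument for sufficiency beyond the Gaussian pair.

Related questions have recently been answered for Witsenhausen's counterexample, where the noise is Gaussian. Lu and Li \cite{luli} found the parameters for which affine controllers are optimal. Etesami and Touri \cite{et} showed that the optimal first controller is never affine for a non-Gaussian atomless state of finite variance. Our necessary condition uses a device that appears in \cite{luli}: a rare tail event is moved to a place where the receiver can recognize it.

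This paper proves two exact criteria for global optimality.
\begin{enumerate}
\item Suppose that the noise density is a nonincreasing log-concave function of $\|z\|^2$. Suppose also that the source density is even and log-concave (scalar case), or of the same class as the noise (vector case, equal dimensions). Then matching is necessary and sufficient (Theorem~\ref{thm:global}). For example, a uniform source is optimally sent uncoded over uniform noise at $\gamma=1$, and the same holds for uniform laws on balls in every dimension. Within the scalar generalized Gaussian family at integer CSNR, the hypothesis on the noise is sharp.
\item Suppose that the scalar source and noise are normalized sums of $n$ copies of fixed variables, each with a density that is log-concave or has bounded variation and bounded support. For all large $n$, exactly two conditions must be added to matching (Theorem~\ref{thm:sums}). The laws must be symmetric, and the moment generating function of the standardized source must not exceed that of the standardized output of the uncoded system.
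\end{enumerate}

The first proof replaces the logarithm in Shannon's converse by a convex function built from the noise density. It is in the spirit of the generalized information measures of Ziv and Zakai \cite{zz} and the duality bounds of Jose and Kulkarni \cite{jk}. The second proof combines a Hermite expansion, a tool used for Gaussian networks in \cite{az}, with an analysis of rare large deviations from the linear encoder. Inequalities on moment generating functions play a comparable role in the central limit theorem for R\'enyi divergence \cite{bcg}.

Section II formulates the problem, and Section III derives a necessary condition on the tails. Sections IV and V prove the two criteria and give their implications. Section VI discusses what remains open.

\section{Problem Formulation}

\subsection{Preliminaries and Problem Definitions}

For a random variable $V$, we write $f_V$ for its density and $F_V$ for its characteristic function. We also write $M_V(\theta)=\E e^{\theta V}\in(0,\infty]$, $\Lambda_V=\log M_V$ and $I_V(v)=\sup_\theta\{\theta v-\Lambda_V(\theta)\}$. The density of $\mathcal N(0,s)$ is $\varphi_s$, and $\E[V;A]$ means $\E[V\mathbf 1_A]$.

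The source $X$ and the noise $Z$ are independent zero mean vectors in $\R^m$, with covariances $\sigma_X^2I$ and $\sigma_Z^2I$, where $\sigma_X,\sigma_Z>0$. A code is a pair of Borel mappings $g,h:\R^m\to\R^m$. The aim is to minimize
\[
D(g,h)=\E\|X-h(g(X)+Z)\|^2\quad\text{subject to}\quad \E\|g(X)\|^2\le mP_T .
\]
Rescaling the source and the channel does not change the problem. We therefore assume throughout that
\begin{equation}
\sigma_X^2=P_T=a:=\frac{\gamma}{1+\gamma},\qquad \sigma_Z^2=b:=1-a,
\label{norm}
\end{equation}
and we put $Y=X+Z$. The code $g(x)=x$, $h(y)=ay$ is optimal among affine codes and has distortion $mab$. We say that \emph{linear mappings are optimal} if no code that meets the power constraint has smaller distortion.

We use the Lagrangian cost
\[
J(g,h)=D(g,h)+ab\,\E\|g(X)\|^2 ,
\]
whose value for the linear code is denoted $J_L$. If $J\ge J_L$ for all codes, then linear mappings are optimal. Conversely, if they are optimal, then $J\ge J_L$ for all codes of power exactly $ma$. For $m=1$ and the linear decoder, the cost of sending the value $x$ as the input $u$ is
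\begin{equation}
\E(x-a(u+Z))^2+abu^2=bx^2+a^2b+a(u-x)^2 .
\label{square}
\end{equation}

\subsection{The Matching Condition}

We call the pair $(X,Z)$ \emph{matched} if $\E[X|Y]=aY$. By Fourier transformation, this is equivalent to $F_Z\nabla F_X=\gamma F_X\nabla F_Z$. This is the differential form of (\ref{avrr}) derived in \cite{avrr}, and it needs no choice of branch. If $f_Z$ is bounded, matching gives, by continuity,
\begin{equation}
\E[(X-ay)f_Z(y-X)]=0\quad\text{for every }y.
\label{match}
\end{equation}

\begin{lemma}
\label{lem:basic}
(i) If linear mappings are optimal, then $(X,Z)$ and $(-X,Z)$ are matched.

(ii) Let $m=1$, and let $M_X,M_Z$ be finite near $0$. The pair is matched if and only if $\Lambda_X=a\Lambda_Y$ near $0$. This identity then holds on the interior of $\{\Lambda_Y<\infty\}$. If linear mappings are optimal, then $X$ and $Z$ are symmetric.

(iii) If a scalar pair is matched and one of its variables is bounded, then both are bounded and $\operatorname{ess\,sup}X=a\operatorname{ess\,sup}Y$.
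\end{lemma}

\begin{IEEEproof}
(i) An optimal decoder is a conditional mean, and the sources $X$ and $-X$ have the same optimal distortion.

(ii) Matching says that $\E[(X-aY)e^{\theta Y}]=M_X'M_Z-aM_Y'$ vanishes for imaginary $\theta$. This function is analytic in the strip of convergence of $M_Y$, and it equals $M_Y(\Lambda_X'-a\Lambda_Y')$ for real $\theta$. This proves the first two claims. The identity can be written as $\Lambda_X=\gamma\Lambda_Z$. If it also holds for $-X$, then both functions are even near $0$, so both laws are symmetric.

(iii) Since $aY=\E[X|Y]$ and $bY=\E[Z|Y]$, the sum $Y$ is bounded, and hence so are its independent summands. Now let $\theta\to\infty$ in $\Lambda_X(\theta)/\theta=a\Lambda_Y(\theta)/\theta$.
\end{IEEEproof}

\section{A Necessary Condition on the Tails}

By (\ref{square}), the linear code pays about $bt^2$ for a large source value $t$. An input $u$ that the receiver can recognize costs about $abu^2$. Hence linear mappings can be optimal only if the ordinary channel output masks the inputs below $t/\sqrt a$. The following lemma makes this precise; compare \cite[Lemma~2]{luli}.

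\begin{lemma}
\label{lem:tail}
Let $m=1$, $\E X^4\le\kappa$ and $0<\eta\le b/4$. There is a $t_0$, depending only on $(a,\eta,\kappa)$, such that if linear mappings are optimal, then
\begin{equation}
\PP(t<X\le(1+\eta)t)\le\frac{4}{b\eta}\,\PP\Big(Y>\frac{(1-2\eta)t}{\sqrt a}\Big),\qquad t\ge t_0 .
\label{tail}
\end{equation}
\end{lemma}

\begin{IEEEproof}
In this proof $t$ is large, and implied constants depend only on $(a,\eta,\kappa)$. Put $A=(t,(1+\eta)t]$, $p=\PP(X\in A)$, $u=(1-\eta)t/\sqrt a$ and $s=(1-2\eta)t/\sqrt a$. With $L=\sqrt{2\kappa/a}$ we have $\E[X^2;|X|\le L]\ge a/2$.

Let $g(x)=u$ on $A$, $g(x)=(1+\epsilon)x$ on $[-L,L]$, and $g(x)=x$ elsewhere. Since $t^2p\le\kappa/t^2$, some $\epsilon=O(t^2p)$ makes the power exactly $a$. In particular $|g(x)-x|\le1$ outside $A$. Let $h(y)=t$ in the window $|y-u|\le\sqrt t$, and $h(y)=ay$ elsewhere.

For $x\in A$, the linear code has conditional cost at least $bt^2$. Since $\PP(|Z|>\sqrt t)\le1/t$, the new conditional cost is at most
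\[
b(1-\eta)^2t^2+\eta^2t^2+O(t)\le bt^2-b\eta t^2 .
\]
For $x\notin A$, first keep the linear decoder. By (\ref{square}), the rescaling adds at most $\epsilon^2\le b\eta t^2p/2$ to $J$. In the window we have $0\le ay\le t$, so the change of decoder adds at most
\[
(x-t)^2-(x-ay)^2\le t^2+2tx^-,\qquad x^-=\max(-x,0).
\]
This last loss occurs only when $Y>s$. The function $x^-$ is nonincreasing and $\PP(x+Z>s)$ is nondecreasing, so $\E[X^-;Y>s]\le\E[X^-]\,\PP(Y>s)\le\PP(Y>s)$. Altogether,
\[
0\le J(g,h)-J_L\le-\tfrac12b\eta t^2p+2t^2\,\PP(Y>s),
\]
which is (\ref{tail}).
\end{IEEEproof}

\section{On Sufficiency of the Matching Condition}

Let $\mathcal Q$ be the class of densities on $\R^m$ of the form $w(\|z\|^2)$, where $w:[0,\infty)\to[0,\infty)$ is nonincreasing and log-concave. We extend $w$ by $w(t)=w(0)$ for $t<0$, which preserves both properties. Up to scale and normalization, $\mathcal Q$ contains $\exp(-\|z\|^\beta)$ for $\beta\ge2$, and $(1-\|z\|^2)_+^\nu$ for $\nu>0$. It also contains the uniform density on a ball and the Gaussian density truncated to a ball. All members of $\mathcal Q$ are log-concave.

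\subsection{A Monotonicity Property of the Source}

Let $e_1$ be the first coordinate vector.

\begin{lemma}
\label{lem:mono}
Suppose that $m=1$ and $f_X$ is even and log-concave, or that $m\ge2$ and $f_X\in\mathcal Q$. Fix $\rho>0$ and let $R=\|X-\rho e_1\|$. Then $\chi(r)=\E[\rho-X_1\,|\,R=r]$ is nondecreasing on the set where $R$ has positive density.
\end{lemma}

\begin{IEEEproof}
For $m=1$ we have $\chi(r)=r(1-q(r))/(1+q(r))$, where $q(r)=f_X(r+\rho)/f_X(r-\rho)$. This ratio is at most $1$ by symmetry and unimodality, and it is nonincreasing by log-concavity. The claim follows.

Let $m\ge2$ and $f_X(x)=w_X(\|x\|^2)$. Let $\sigma_r$ be the law of one coordinate of a uniform point on the sphere of radius $r$. Given $R=r$, the law of $\tau=\rho-X_1$ is proportional to $k_r(\tau)\sigma_r(d\tau)$, where
\[
k_r(\tau)=w_X(\rho^2+r^2-2\rho\tau)
\]
is bounded, nondecreasing and log-concave. Let $r<r'$. Since $k_{r'}$ is a right shift of $k_r$, we have $k_{r'}\le k_r$, and $k_{r'}/k_r$ is nondecreasing on $\{k_r>0\}$. Hence $\chi(r')$ is at least the mean of the normalized measure $k_r\sigma_{r'}$. It remains to show, for the fixed weight $k=k_r$, that this mean is at least $\mu:=\chi(r)\in[0,r]$.

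If $m\ge3$, then $\sigma_r$ has density proportional to $(r^2-\tau^2)^{(m-3)/2}$ on $(-r,r)$. Thus $d\sigma_r/d\sigma_{r'}$ is a nonincreasing function of $|\tau|$, and $|\tau|$ is stochastically larger under $k\sigma_{r'}$ than under $k\sigma_r$. Under both measures, the mean of $\tau$ given $|\tau|=s$ is
\[
s\,\frac{k(s)-k(-s)}{k(s)+k(-s)} .
\]
This is nondecreasing in $s$, which proves the claim.

If $m=2$, write $k$ as a nonnegative mixture of a constant and of indicators $\mathbf 1\{\tau>t\}$. For $s>|t|$,
\[
\frac{d}{ds}\int_{\tau>t}(\tau-\mu)\,d\sigma_s=\frac1\pi\frac{d}{ds}\Big(\sqrt{s^2-t^2}-\mu\arccos\frac ts\Big)=\frac{s^2-\mu t}{\pi s\sqrt{s^2-t^2}} ,
\]
which is nonnegative when $s\ge\mu$. The integral is continuous in $s$ and constant for $s\le|t|$. Therefore $\int(\tau-\mu)k\,d\sigma_{r'}\ge\int(\tau-\mu)k\,d\sigma_r=0$.
\end{IEEEproof}

\subsection{Conditions for Linearity}

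We can now prove the first main result.

\begin{theorem}
\label{thm:global}
Let $f_Z\in\mathcal Q$. Suppose that $m=1$ and $f_X$ is even and log-concave, or that $m\ge2$ and $f_X\in\mathcal Q$. Then linear mappings are optimal if and only if the pair is matched. In that case $J(g,h)\ge J_L$ for every code, whatever its power.
\end{theorem}

\begin{IEEEproof}
Necessity is Lemma~\ref{lem:basic}(i). Assume matching, write $f_Z(z)=w(\|z\|^2)$, and take a code of finite cost.

\emph{Step 1: Removing the encoder.} Put $v(y)=h(y)/a$ and
\[
Q(x,y,v)=\|x-v\|^2+b(\|y\|^2-\|v\|^2).
\]
Expanding the squares gives $\|x-av\|^2+ab\|y\|^2=b\|x\|^2+aQ(x,y,v)$. We take expectations at $y=g(X)+Z$ and $v=v(y)$. We then subtract the same identity for the linear code, where $Q=\|Z\|^2$. With $t_0=\|y-g(x)\|^2$, the result is
\begin{equation}
\frac{J(g,h)-J_L}{a}=\iint f_X(x)\,w(t_0)\,\big[Q(x,y,v(y))-t_0\big]\,dx\,dy .
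\label{excess}
\end{equation}
The function $W(t)=\int_t^\infty w(s)\,ds$ is nonnegative, Lipschitz and convex on $\R$, and it decays at least exponentially as $t\to\infty$. Convexity gives $w(t_0)(t-t_0)\ge W(t_0)-W(t)$ for all $t$. Define
\[
\Psi(y,v)=\E\,W(Q(X,y,v)).
\]
By translation invariance of Lebesgue measure,
\[
\iint f_X(x)W(\|y-g(x)\|^2)\,dx\,dy=\int W(\|z\|^2)\,dz=\int\Psi(y,y)\,dy<\infty .
\]
Hence (\ref{excess}) yields a bound in which the encoder no longer appears:
\begin{equation}
J(g,h)-J_L\ge a\int\big[\Psi(y,y)-\Psi(y,v(y))\big]\,dy .
\label{dual}
\end{equation}

\emph{Step 2: Optimizing the decoder pointwise.} We show that $\Psi(y,v)\le\Psi(y,y)$ for all $y$ and $v$. By the symmetry of $X$, the function $\Psi(y,v)$ depends on $v$ only through $\rho=\|v\|$. For fixed $\rho>0$, let $R=\|X-\rho e_1\|$ and
\[
H_\rho(s)=\E[(X_1-a\rho)\,w(R^2-s)] .
\]
The function $\rho\mapsto\Psi(y,\rho e_1)$ is locally absolutely continuous. Since $\partial_\rho Q(x,y,\rho e_1)=2(a\rho-x_1)$, its derivative is $2H_\rho\big(b(\rho^2-\|y\|^2)\big)$ almost everywhere. Its maximum is therefore attained at $\rho=\|y\|$, provided that
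\begin{equation}
sH_\rho(s)\le0\quad\text{for all } s\in\R,\ \rho>0.
\label{sign}
\end{equation}

By (\ref{match}), $H_\rho(0)=0$. By Lemma~\ref{lem:mono}, $\ell(R)=\E[X_1-a\rho\,|\,R]=b\rho-\chi(R)$ is nonincreasing in $R$. Let $\tilde R$ be an independent copy of $R$. Since $\E w(R^2)=f_Y(\rho e_1)$, we have
\[
2f_Y(\rho e_1)H_\rho(s)=\E\Big[\big(\ell(R)-\ell(\tilde R)\big)\big(w(R^2-s)w(\tilde R^2)-w(R^2)w(\tilde R^2-s)\big)\Big].
\]
The integrand is symmetric in $R$ and $\tilde R$. When $R>\tilde R$, its first factor is nonpositive. By log-concavity of $w$, its second factor is then nonnegative for $s>0$ and nonpositive for $s<0$. This proves (\ref{sign}) when $f_Y(\rho e_1)>0$.

Suppose that $f_Y(\rho e_1)=0$. For $s<0$ we have $w(R^2-s)\le w(R^2)=0$ almost surely, so $H_\rho(s)=0$. Moreover, $Y$ is supported in the ball of radius $\rho$. Lemma~\ref{lem:basic}(iii), applied to the first coordinates, gives $X_1\le a\rho$ almost surely. Thus $H_\rho(s)\le0$ for $s>0$. This completes the proof of (\ref{sign}), and (\ref{dual}) gives $J\ge J_L$.
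\end{IEEEproof}

\begin{remark}
Since $J\ge J_L$ holds at every power, the conclusion extends to time sharing and to codes with shared randomness independent of $(X,Z)$, under an average power constraint.
\end{remark}

\subsection{Implications}

We begin with cases in which nothing needs to be assumed about the source beyond (\ref{norm}).

\begin{cor}
\label{cor:integer}
Let $f_Z\in\mathcal Q$, and let the source be arbitrary.

(i) If $m=1$ and $\gamma$ is an integer, linear mappings are optimal if and only if $X$ is distributed as a sum of $\gamma$ independent copies of $Z$.

(ii) If $m\ge1$ and $\gamma=1$, linear mappings are optimal if and only if $X$ and $Z$ have the same law.

(iii) If $m=1$ and $Z$ is uniform, linear mappings are optimal if and only if $\gamma$ is an integer and $X$ is as in (i).
\end{cor}

\begin{IEEEproof}
In (i) and (ii), optimality gives $F_X=F_Z^\gamma$ near the origin. Hence $X$ has the moments of the stated sum. These moments determine the law, because the sum has exponential moments. Conversely, the sum is matched to $Z$, and it is symmetric and log-concave. For $\gamma=1$ its density lies in $\mathcal Q$. Theorem~\ref{thm:global} therefore applies.

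For (iii), a matched source is bounded by Lemma~\ref{lem:basic}(iii). Thus $F_X$ and $F_Z$ are entire, and $F_X'/F_X=\gamma F_Z'/F_Z$. Taking residues at a simple zero of $F_Z$ shows that $\gamma$ is an integer.
\end{IEEEproof}

The next result shows that matching is not sufficient in general. It also shows that $\mathcal Q$ gives the exact boundary within a standard family.

\begin{cor}
\label{cor:gg}
Let $m=1$, let $\gamma$ be an integer, and let $f_Z(z)\propto\exp(-|z/s|^\beta)$ with $\beta>0$. Let $X$ be a sum of $\gamma$ independent copies of $Z$, so that (\ref{avrr}) holds. Then linear mappings are optimal if and only if $\beta\ge2$.
\end{cor}

\begin{IEEEproof}
For $\beta\ge2$, apply Corollary~\ref{cor:integer}. For the converse, put $\nu=\max(\beta-1,0)$. If $\beta\ge1$, place every summand of $X$ in $(t/\gamma,t/\gamma+1]$. If $\beta<1$, place one in $(t,t+1]$ and the others in $(0,1]$. In both cases, as $t\to\infty$,
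\[
-\log\PP(t<X\le(1+\eta)t)\le(1+o(1))\,\gamma^{-\nu}(t/s)^\beta .
\]
The $\gamma+1$ summands $Z_i$ of $Y$ satisfy $\sum_i|Z_i/s|^\beta\ge(\gamma+1)^{-\nu}|Y/s|^\beta$, and the left side has a gamma law of unit scale. Hence, for $c>0$,
\[
-\log\PP(Y>ct)\ge(1-o(1))\,(\gamma+1)^{-\nu}(ct/s)^\beta .
\]
If linear mappings are optimal, Lemma~\ref{lem:tail} forces $a^\nu c^\beta\le1$ for $c=(1-2\eta)/\sqrt a$. Letting $\eta\to0$ gives $\nu\ge\beta/2$, that is, $\beta\ge2$.
\end{IEEEproof}

\section{On Linearity for Sums of Independent Components}

In this section $m=1$. We call a density \emph{regular} if it is log-concave, or if it has bounded variation and bounded support. Let $X$ and $Z$ have regular densities. Let $X_n$ and $Z_n$ be $n^{-1/2}$ times the sums of $n$ independent copies of $X$ and of $Z$, and put $Y_n=X_n+Z_n$. The power and the CSNR do not depend on $n$. Besides matching and symmetry, we consider the inequality
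\begin{equation}
M_X(\theta/\sqrt a)\le M_Y(\theta)\quad\text{for all }\theta\in\R .
\label{dom}
\end{equation}
We have $\Lambda_{X_n}(\theta)=n\Lambda_X(\theta/\sqrt n)$, and likewise for $Z_n$ and $Y_n$. By Lemma~\ref{lem:basic}(ii), each of the three conditions therefore holds for $(X_n,Z_n)$ if and only if it holds for $(X,Z)$.

\subsection{Auxiliary Lemmas}

Throughout this subsection, $(X,Z)$ is matched and symmetric, and it satisfies (\ref{dom}). The positive constants $c,C$ may change from line to line, and they depend only on the laws of $X$ and $Z$. Put
\[
N_n(t)=\E[X_n^2;|X_n|>t].
\]
The first lemma is proved in the appendix. Its part (iii) is the main consequence of (\ref{dom}).

\begin{lemma}
\label{lem:est}
(i) The functions $f_{X_n}$, $f_{Y_n}$, $f_{Z_n}$ and $f_{Z_n}'$ converge uniformly to $\varphi_a$, $\varphi_1$, $\varphi_b$ and $\varphi_b'$.

(ii) For large $n$, the density $f_{Z_n}$ is twice continuously differentiable, and
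\[
f_{Z_n}(z)+|f_{Z_n}''(z)|\le Ce^{-|z|},\qquad f_{Z_n}'(z)^2\le Ce^{-|z|}f_{Z_n}(z).
\]
In particular, $\sqrt{f_{Z_n}}$ is Lipschitz, with derivative bounded in modulus by $Ce^{-|z|/2}$ almost everywhere.

(iii) There is a $t_1$ such that, for large $n$,
\[
f_{Y_n}(y)\ge t^{10}N_n(t)\quad\text{whenever } t\ge t_1 \text{ and } |y|\le(t-1)/\sqrt a .
\]
\end{lemma}

Next we show that a code which competes with the linear one must be close to it.

\begin{lemma}
\label{lem:close}
Suppose that, along a sequence $n\to\infty$, the codes $(g_n,h_n)$ for $(X_n,Z_n)$ have power at most $a$ and distortion at most $ab$. Then $\min_{\pm}\E(g_n(X_n)\pm X_n)^2\to0$.
\end{lemma}

\begin{IEEEproof}
Let $U_n=g_n(X_n)$. Every subsequence has a further subsequence along which $(X_n,U_n)$ converges in law. The limit $(X_*,U_*)$ satisfies $X_*\sim\mathcal N(0,a)$ and $\E U_*^2\le a$. Let $Z_*\sim\mathcal N(0,b)$ be independent of this pair, and put $Y_*=U_*+Z_*$ and $h(Y_*)=\E[X_*|Y_*]$.

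The variables $X_n^2$ are uniformly integrable. By Lemma~\ref{lem:est}(i),
\[
\E[X_n^jf_{Z_n}(y-U_n)]\to\E[X_*^j\varphi_b(y-U_*)],\qquad j=0,1,2,\quad y\in\R .
\]
Thus the product of the output density and the conditional variance converges pointwise. Fatou's lemma gives $D_*:=\E(X_*-h(Y_*))^2\le ab$.

We now use the equality case of the Gaussian converse. The variable
\[
L=\frac{\varphi_1(Y_*)\,\varphi_{ab}(X_*-h(Y_*))}{\varphi_a(X_*)\,\varphi_b(Y_*-U_*)}
\]
satisfies $\E L=\iint\varphi_1(y)\varphi_{ab}(x-h(y))\,dx\,dy=1$. It also satisfies
\[
\E\log L=1-\frac{\E U_*^2+b}{2}-\frac{D_*}{2ab}\ge0 .
\]
Jensen's inequality forces $L=1$ almost surely. Taking logarithms, for almost every $y$ we get
\[
ayU_*-X_*h(y)=A(X_*,U_*)+B(y)\quad\text{almost surely},
\]
for certain functions $A$ and $B$. Subtracting this identity at two values of $y$ shows that $U_*$ is affine in $X_*$. The bounds on power and distortion then give $U_*=\pm X_*$.

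Finally, $X_nU_n$ is uniformly integrable, so $|\E X_nU_n|\to a$. The claim follows because $\min_\pm\E(U_n\pm X_n)^2\le2a-2|\E X_nU_n|$.
\end{IEEEproof}

The response of the decoder to a small change $\delta$ of the encoder is governed by the operator
\[
(\mathcal L_n\delta)(y)=-\E\big[(X_n-ay)f_{Z_n}'(y-X_n)\,\delta(X_n)\big].
\]

\begin{lemma}
\label{lem:op}
There is a $\lambda<1$ such that, for large $n$ and all $\delta$ with $\E\delta(X_n)^2<\infty$,
\[
\int_{\{f_{Y_n}>0\}}\frac{(\mathcal L_n\delta)^2}{f_{Y_n}}\,dy\le\lambda a\,\E\delta(X_n)^2 .
\]
\end{lemma}

\begin{IEEEproof}
We must bound the norm of the operator on $L^2(\R)$ with kernel
\[
k_n(x,y)=-(x-ay)f_{Z_n}'(y-x)\sqrt{f_{X_n}(x)/f_{Y_n}(y)},
\]
where $k_n=0$ if $f_{Y_n}(y)=0$. Let $k_*$ be the corresponding kernel for independent Gaussian variables $X_*,Z_*$, with $Y_*=X_*+Z_*$. The associated bilinear form is $b^{-1}\E[(X_*-aY_*)Z_*\,\delta(X_*)\psi(Y_*)]$. On the Hermite generating functions $\delta(x)=e^{sx/\sqrt a-s^2/2}$ and $\psi(y)=e^{ty-t^2/2}$, it equals
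\[
\sqrt a\,(bst-\sqrt a)\,e^{\sqrt a\,st}.
\]
It is therefore diagonal in the orthonormal Hermite bases, with entries $\sqrt a\,\lambda_j$, where
\[
\lambda_j=jb\,a^{(j-1)/2}-a^{(j+1)/2},\qquad j\ge0 .
\]
By the arithmetic-geometric mean inequality, $jb\,a^{(j-1)/2}\le1-a^j$. Hence $|\lambda_j|<1$ for all $j$. Since $\lambda_j\to0$, the operator with kernel $k_*$ has norm strictly below $\sqrt a$.

It remains to show that $k_n\to k_*$ in $L^2(\R^2)$. Convergence on each strip $|y|\le r$ follows from Lemma~\ref{lem:est}(i),(ii) and from the convergence of $\sqrt{f_{X_n}}$ in $L^2$. For large $|y|$, fix $\vartheta\in(\sqrt a,1)$ and use
\[
k_n(x,y)^2\le C(x-ay)^2e^{-|y-x|}\,\frac{f_{X_n}(x)f_{Z_n}(y-x)}{f_{Y_n}(y)} .
\]
The fraction is a probability density in $x$. We split the integral at $|x|=\vartheta|y|$ and apply Lemma~\ref{lem:est}(iii) with $t=\vartheta|y|$:
\[
\int k_n(x,y)^2dx\le Cy^2e^{-(1-\vartheta)|y|}+C\,\frac{N_n(\vartheta|y|)}{f_{Y_n}(y)}\le C|y|^{-10}.
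\]
This bound is uniform in $n$, which completes the proof.
\end{IEEEproof}

The last lemma bounds what a large displacement can gain if the decoder makes no error at all beyond a threshold.

\begin{lemma}
\label{lem:jump}
Let $S=(T-1)/\sqrt a$ and $\Gamma(x,u)=\E[(x-a(u+Z_n))^2;|u+Z_n|>S]$. For large $n$ and $T$,
\begin{align}
\Gamma(x,u)&\le(a-c/T)(u-x)^2 &&\text{if } |x|\le T \text{ and } |u-x|>1,\label{jump1}\\
\Gamma(x,u)&\le(a-c/T)(u-x)^2+Cx^2 &&\text{if } |x|>T.\label{jump2}
\end{align}
\end{lemma}

\begin{IEEEproof}
By (\ref{square}),
\begin{equation}
\Gamma(x,u)\le(x-au)^2+a^2b=a(u-x)^2-b(au^2-x^2-a^2).
\label{crude}
\end{equation}
Since $u^2\ge(u-x)^2/2-x^2$, this gives (\ref{jump2}). For (\ref{jump1}) we may assume $u\ge0$ by symmetry. There are three cases.

If $u\ge(T+1)/\sqrt a$, then
\[
au^2-x^2-a^2\ge au^2\Big(1-\frac{T^2+1}{(T+1)^2}\Big)\ge\frac{au^2}{2T}\ge\frac{a(u-x)^2}{8T},
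\]
and (\ref{crude}) suffices.

If $S-\sqrt T\le u<(T+1)/\sqrt a$, then $|u+Z_n|\le S$ whenever $-2/\sqrt a-1\le Z_n\le-2/\sqrt a$. For large $n$ this event has probability at least a constant $p_0>0$. Also $|x-au|\le CT$ and $x^2-au^2\le CT^{3/2}$. Hence
\[
\Gamma(x,u)\le(1-p_0)(x-au)^2+CT\le(1-p_0)a(u-x)^2+CT^{3/2}.
\]
This suffices because $(u-x)^2\ge cT^2$.

If $u<S-\sqrt T$, then $\Gamma(x,u)\le C\,\E[T^2+Z_n^2;|Z_n|>\sqrt T]$. By Lemma~\ref{lem:est}(ii) this is at most $a/2$ for large $T$, and $a/2\le a(u-x)^2/2$.
\end{IEEEproof}

\subsection{Conditions for Linearity}

We now drop the standing assumptions of the previous subsection and state the second main result.

\begin{theorem}
\label{thm:sums}
Let $X$ and $Z$ be scalar, with regular densities. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Linear mappings are optimal for $(X_n,Z_n)$ for infinitely many $n$.
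\item[(b)] For all sufficiently large $n$, linear mappings are optimal for $(X_n,Z_n)$, and the only optimal encoders, up to null sets, are $g(x)=x$ and $g(x)=-x$.
\item[(c)] The pair $(X,Z)$ is matched, both variables are symmetric, and (\ref{dom}) holds.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Clearly (b) implies (a).

\emph{(a) implies (c).} Matching and symmetry follow from Lemma~\ref{lem:basic}. By Legendre duality, (\ref{dom}) is equivalent to
\begin{equation}
I_X(\sqrt a\,y)\ge I_Y(y)\quad\text{for all }y.
\label{rate}
\end{equation}
Suppose that (\ref{rate}) fails at some $y$, which we may take to be positive. Put $x=\sqrt a\,y/(1+\eta/2)$ and $y'=(1-2\eta)x/\sqrt a$. By lower semicontinuity, $I_Y(y')>I_X(\sqrt a\,y)$ for small $\eta$.

The lower bound in Cram\'er's theorem \cite[Theorem~2.2.3]{dz} applies to the open interval $(x,(1+\eta)x)$, which contains $\sqrt a\,y$. Together with Chernoff's bound, it gives
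\[
\PP\big(x\sqrt n<X_n\le(1+\eta)x\sqrt n\big)\ge e^{-nI_X(\sqrt a y)-o(n)},\qquad \PP(Y_n>y'\sqrt n)\le e^{-nI_Y(y')} .
\]
The fourth moments of $X_n$ are bounded. Lemma~\ref{lem:tail} with $t=x\sqrt n$ thus shows that linear mappings are suboptimal for all large $n$, contrary to (a).

\emph{(c) implies (b).} The encoders $\pm x$ have optimal distortion $ab$. If (b) fails, then for infinitely many $n$ some other encoder $g$ has power at most $a$ and optimal distortion at most $ab$. Since $Z_n$ is symmetric, the same is true of $-g$. By Lemma~\ref{lem:close}, we can choose the signs so that
\[
\delta(x)=g(x)-x\quad\text{satisfies}\quad 0<\Delta:=\E\delta(X_n)^2\to0 .
\]
From now on $n$ is large and is omitted from the notation. Define
\[
p(y)=\E f_Z(y-g(X)),\qquad \mu(y)=\E[(X-ay)f_Z(y-g(X))].
\]
The optimal decoder is $h(y)=ay+\mu(y)/p(y)$. By (\ref{square}) and orthogonality, with the convention $0/0=0$,
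\begin{equation}
0\ge J(g,h)-J_L=a\Delta-\int\frac{\mu(y)^2}{p(y)}\,dy .
\label{gain}
\end{equation}
We obtain a contradiction by showing that the integral is smaller than $a\Delta$.

\emph{Step 1: Choice of scale.} The function $t^5N(t)$ is continuous, and it tends to $0$ as $t\to\infty$ by Lemma~\ref{lem:est}(iii). For each fixed $t$, the quantity $N(t)$ has a positive limit as $n\to\infty$. We can therefore choose $T\ge1$ with $T^5N(T)=\Delta$, and then $T\to\infty$. With $S=(T-1)/\sqrt a$, Lemma~\ref{lem:est}(iii) gives
\begin{equation}
N(T)=T^{-5}\Delta,\qquad f_Y(y)\ge T^5\Delta\quad\text{for }|y|\le S .
\label{scale}
\end{equation}
Let $B=\{x:|x|\le T,\ |\delta(x)|\le1\}$, and let $A$ be its complement. Put $\Delta_B=\E[\delta(X)^2;X\in B]$ and $\Delta_A=\Delta-\Delta_B$.

\emph{Step 2: The region $|y|\le S$.} Since $\sqrt{f_Z}$ is Lipschitz, Minkowski's inequality gives $|\sqrt{p(y)}-\sqrt{f_Y(y)}|\le C\sqrt\Delta$. By (\ref{scale}), $p\ge(1-o(1))f_Y$ uniformly on this region. By (\ref{match}),
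\[
\mu(y)=\E\big[(X-ay)\big(f_Z(y-X-\delta(X))-f_Z(y-X)\big)\big].
\]
On $B$ we expand to first order in $\delta$, with remainder at most $CT\delta^2$. Where $|x|\le T$ and $|\delta|>1$, the whole integrand is at most $CT\delta^2$ in modulus. The set $|x|>T$ contributes at most $CN(T)$. Hence
\[
|\mu(y)-\mathcal L(\delta\mathbf 1_B)(y)|\le CT\Delta .
\]
By (\ref{scale}), $\int_{-S}^S(T\Delta)^2/f_Y\,dy\le CT^{-2}\Delta$. Lemma~\ref{lem:op} and Young's inequality now give, for a fixed $\lambda'\in(\lambda,1)$,
\begin{equation}
\int_{|y|\le S}\frac{\mu^2}{p}\,dy\le\lambda'a\Delta_B+CT^{-2}\Delta .
\label{inner}
\end{equation}

\emph{Step 3: The region $|y|>S$.} Fix such a $y$, and note that $S-T\ge cT$. Consider the following functions of $x$, with inner products taken in $L^2(dx)$:
\[
e=x-ay,\qquad \xi=\mathbf 1_B(x)\sqrt{f_X(x)f_Z(y-g(x))},\qquad \zeta=\sqrt{f_X(x)f_Z(y-x)} .
\]
Split $\mu$ and $p$ into the contributions of $B$ and $A$. The Cauchy--Schwarz inequality gives
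\begin{equation}
\frac{\mu(y)^2}{p(y)}\le\frac{\langle e\xi,\xi\rangle^2}{\|\xi\|^2}+\int_Ae^2f_X(x)f_Z(y-g(x))\,dx .
\label{split}
\end{equation}
By (\ref{match}), $\langle e\zeta,\zeta\rangle=0$, so $\langle e\xi,\xi\rangle=\langle e(\xi-\zeta),\xi+\zeta\rangle$. If $\|\zeta\|\le2\|\xi\|$, the first term on the right of (\ref{split}) is therefore at most $9\|e(\xi-\zeta)\|^2$. Otherwise $\|\xi\|\le\|\xi-\zeta\|$. Since $|e|\le2|y|$ on $B$, that term is then at most $4y^2\|\xi-\zeta\|^2$. In both cases it is at most
\begin{equation}
C\int(x^2+y^2)(\xi-\zeta)^2\,dx .
\label{hell}
\end{equation}

For $|x|\le T$, Lemma~\ref{lem:est}(ii) gives $(\xi-\zeta)^2\le Cf_X(x)\delta(x)^2e^{-|y-x|}$. On $B$ this follows from the bound on the derivative of $\sqrt{f_Z}$. Off $B$ it follows from $\xi=0$ and $|\delta|>1$. After integration over $|y|>S$, these values of $x$ contribute at most $CT^2e^{-cT}\Delta$ to (\ref{hell}). The values $|x|>T$ contribute at most $C\,\E[X^2+Y^2;|X|>T]\le CN(T)$.

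The second term on the right of (\ref{split}) integrates to $\E[\Gamma(X,g(X));X\in A]$. By Lemma~\ref{lem:jump} and (\ref{scale}),
\begin{equation}
\int_{|y|>S}\frac{\mu^2}{p}\,dy\le(a-c/T)\Delta_A+CT^{-2}\Delta .
\label{outer}
\end{equation}

Adding (\ref{inner}) and (\ref{outer}) gives $\int\mu^2/p\le(a-c/T+C/T^2)\Delta<a\Delta$ for large $n$. This contradicts (\ref{gain}).
\end{IEEEproof}

\subsection{Implications}

For a matched pair with everywhere finite moment generating functions, (\ref{dom}) can be written in terms of the noise alone:
\begin{equation}
M_Z\big(\theta\sqrt{1+1/\gamma}\,\big)\le M_Z(\theta)^{1+1/\gamma}\quad\text{for all }\theta .
\label{noise}
\end{equation}
This form does not depend on the scale of $Z$.

\begin{cor}
\label{cor:sums}
Let $V$ have an even density of bounded variation and bounded support, and fix positive integers $p$ and $q$. Let the source and the noise be sums of $pn$ and $qn$ independent copies of $V$, and let $\gamma=p/q$.

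(i) If $\Lambda_V(\theta)/\theta^2$ is nonincreasing on $(0,\infty)$, linear mappings are optimal for all large $n$.

(ii) If $\E V^4>3(\E V^2)^2$, linear mappings are strictly suboptimal for all large $n$.
\end{cor}

\begin{IEEEproof}
The pair is matched and symmetric. Condition (\ref{noise}) reads $\Lambda_V(\kappa\theta)\le\kappa^2\Lambda_V(\theta)$ with $\kappa=\sqrt{1+q/p}>1$. It holds in case (i). In case (ii) it fails for small $\theta$, by the coefficient of $\theta^4$. Both claims now follow from Theorem~\ref{thm:sums}.
\end{IEEEproof}

Case (i) includes uniform $V$, because $\log(\sinh\theta/\theta)=\sum_{j\ge1}\log(1+\theta^2/(\pi j)^2)$ is concave in $\theta^2$. The same is true of $\log\cosh\theta$. Hence (i) also covers a random sign plus a small independent uniform variable, whose density has a gap at the origin. Case (ii) shows that matching is not sufficient even for bounded symmetric laws that are arbitrarily close to Gaussian in total variation.

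\section{Discussion and Future Work}

We have given two exact criteria for global optimality of linear mappings. Under the shape assumptions of Theorem~\ref{thm:global}, the matching condition of \cite{avrr} is the complete answer. For long sums of regular components, it must be supplemented by symmetry and by (\ref{dom}).

These results bear on the jamming game of \cite{arb}, where one saddle point inequality is deduced from the sufficiency of matching. Theorem~\ref{thm:global} proves that inequality when the source and the total noise satisfy its hypotheses. Corollary~\ref{cor:gg} shows that the deduction is not valid for general matched pairs.

We have not characterized all pairs for which linear mappings are optimal. The threshold on $n$ in Theorem~\ref{thm:sums} comes from a compactness argument and is not explicit. For example, we do not know whether sums of $p$ and of $q$ uniform variables have optimal linear mappings at $\gamma=p/q$ for all $p$ and $q$. Our results cover $q=1$ and all large multiples of any fixed pair $(p,q)$. It would also be useful to extend Lemma~\ref{lem:mono} to all spherically symmetric log-concave sources, since Corollary~\ref{cor:integer}(i) would then hold in every dimension.

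\appendices
\section{Proof of Lemma~\ref{lem:est}}

\emph{Exponential moments.} Regular densities have finite moment generating functions near $0$. Suppose that $\theta_*=\sup\{\theta:M_Y(\theta)<\infty\}$ is finite. By (\ref{dom}), $M_X$ is finite for $|\theta|<\theta_*/\sqrt a$. By Lemma~\ref{lem:basic}(ii), $M_X^{1/a}$ then continues $M_Y$ analytically across $\theta_*$. This is impossible, because a finite endpoint of the interval of convergence of a moment generating function is a singularity \cite[Theorem~7.1.1]{lukacs}.

Thus $\Lambda_X=a\Lambda_Y$ and $\Lambda_Z=b\Lambda_Y$ are finite on $\R$. Now (\ref{dom}) reads $\Lambda_Y(\theta)\le\Lambda_Y(\sqrt a\,\theta)/a$, and iteration gives $\Lambda_Y(\theta)\le\theta^2/2$. Consequently, for all $n$,
\begin{equation}
I_{X_n}(x)\ge x^2/2,\qquad I_{X_n}(\sqrt a\,y)\ge I_{Y_n}(y),\qquad M_{Z_n}(\pm1)\le e^{1/2}.
\label{rates}
\end{equation}
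By Lemma~\ref{lem:basic}(iii), either $X$, $Z$ and $Y$ all have densities of bounded variation and bounded support, or all three are log-concave with unbounded support.

\emph{A uniform local limit theorem.} Let $V$ be one of $X,Z,Y$. Let $F_\theta$ be the characteristic function of the tilted density $e^{\theta v}f_V(v)/M_V(\theta)$, with $\theta$ in a compact set. These densities have uniformly bounded variation. This is clear for bounded support. In the other case they are unimodal and uniformly bounded, since $f_V(v)\le\PP(V>|v|-1)$ for $|v|\ge1$. We claim that
\[
|F_\theta(\omega)|\le(1+c\omega^2)^{-1/2}.
\]
For small $|\omega|$ this follows from Taylor expansion, and for large $|\omega|$ from the bound $C/|\omega|$. In between, it follows from joint continuity and $|F_\theta(\omega)|<1$.

For $n\ge4$ we thus have $|F_\theta(\omega/\sqrt n)|^n\le(1+c\omega^2/4)^{-2}$, which is integrable against $1+\omega^2$. Consider the density of the centered sum of $n$ tilted copies, divided by $\sqrt n$. By Fourier inversion and dominated convergence, it converges to $\varphi_{\Lambda_V''(\theta)}$ together with its first two derivatives. The convergence is uniform in the argument and in $\theta$. Taking $\theta=0$ proves (i).

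\emph{Proof of (ii).} The choice $\theta=\pm1/\sqrt n$ shows that $e^{\pm z}f_{Z_n}(z)/M_{Z_n}(\pm1)$ and its first two derivatives are uniformly bounded. This gives the first estimate. For the second, write $f=f_{Z_n}$ and fix $z$. Choose $K=Ce^{-|z|}$ to bound both $f$ and $|f''|$ on $[z-1,z+1]$. Then
\[
0\le f(z)+sf'(z)+Ks^2/2\quad\text{for } |s|\le1 .
\]
If $f(z)>0$, take $s=\pm\sqrt{f(z)/K}$ to get $|f'(z)|\le\frac32\sqrt{Kf(z)}$. If $f(z)=0$, then $f'(z)=0$.

\emph{Proof of (iii).} We first show that, for large $n$,
\begin{equation}
f_{Y_n}(y)\ge\frac{c}{1+|y|}\,e^{-I_{Y_n}(y)}\quad\text{whenever } I_{X_n}(\sqrt a\,y)<\infty .
\label{lower}
\end{equation}
Take $y\ge0$. If $\tilde Y$ is the exponential tilt of $Y_n$ with mean $y$, then $f_{Y_n}(y)=e^{-I_{Y_n}(y)}f_{\tilde Y}(y)$.

In the bounded case, let $r=\operatorname{ess\,sup}Y$. Since $\operatorname{ess\,sup}X=ar$, the hypothesis of (\ref{lower}) gives $y/\sqrt n\le\sqrt a\,r<r$. The solution of $\Lambda_Y'(\theta)=y/\sqrt n$ therefore exists and lies in a fixed compact set. The local limit theorem gives $f_{\tilde Y}(y)\ge c$.

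In the unbounded case the tilt always exists, and $\tilde Y$ is log-concave. A log-concave density on $\R$ is at least $e^{-1}$ times its maximum at its mean \cite{fradelizi}. Also, every bounded density satisfies $\sup f_{\tilde Y}\ge1/(4\E|\tilde Y|)$. The tilt does not increase the density on the negative axis, so $\E|\tilde Y|=y+2\E\tilde Y^-\le y+\E|Y_n|\le y+1$. This proves (\ref{lower}).

Now let $t\ge2$ and $|y|\le(t-1)/\sqrt a$, and write $I=I_{X_n}$. If $I(t-1)=\infty$, then $N_n(t)=0$ and there is nothing to prove. Otherwise, convexity and (\ref{rates}) give, for $s\ge t$,
\[
I(s)\ge\frac{s}{t-1}I(t-1)\ge I(t-1)+\frac{(s-t+1)(t-1)}{2}.
\]
We integrate Chernoff's bound $\PP(|X_n|>s)\le2e^{-I(s)}$ and then use (\ref{rates}) and (\ref{lower}):
\[
N_n(t)\le Ct^2e^{-t/2}e^{-I(t-1)}\le Ct^2e^{-t/2}e^{-I_{Y_n}(y)}\le Ct^3e^{-t/2}f_{Y_n}(y).
\]
The factor $Ct^3e^{-t/2}$ is at most $t^{-10}$ for large $t$, which proves (iii).

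\end{document}
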